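# Necessary and sufficient conditions for exact rates of strong uniform consistency of kernel regression estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the uniform law of the logarithm holds for kernel regression estimators with unbounded responses. The results cover the multivariate Nadaraya–Watson estimator, its derivatives and local polynomial estimators, and they are uniform in the bandwidth. When $nh_n^p$ grows polynomially, the law is equivalent to the convergence of one series, which involves only the marginal tail of the response. No conditional moment beyond the variance is needed. For a range of bandwidths that includes much smaller ones, and for locally comparable conditional tails, we compute the almost sure limit superior exactly. It keeps its classical value up to an explicit threshold and equals a larger constant beyond it.

*Key words:* nonparametric regression, derivative estimation, local polynomial fitting, uniform law of the logarithm, uniformity in the bandwidth, heavy tails.

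## 1. Introduction

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a random vector $(X,Y)$ in $\mathbb R^p\times\mathbb R^d$, and a Borel function $\psi:\mathbb R^d\to\mathbb R$. Put $Z=\psi(Y)$ and $Z_i=\psi(Y_i)$. We study estimators of
$$m(x)=\mathbb E[Z\mid X=x]$$
and of its partial derivatives on an open set $O\subset\mathbb R^p$. A regular version of the conditional law of $Z$ is fixed throughout. A *box* is a compact hyper-rectangle contained in $O$, with nonempty interior. Our standing assumptions are:

**(F.1)** on $O$, $X$ has a continuous and strictly positive density $f$;

**(F.2)** $m$ and $v(x)=\operatorname{Var}[Z\mid X=x]$ are finite and continuous on $O$.

We write $\varepsilon=(Z-m(X))\mathbb 1_{\{X\in O\}}$, and define $\varepsilon_i$ likewise.

Call a Borel function $g:\mathbb R^p\to\mathbb R$ *admissible* if it is bounded, compactly supported and continuous almost everywhere, and if, for some $C,\nu>0$,
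$$\sup_Q N\big(\eta,\{g((x-\cdot)/h):x\in\mathbb R^p,\ h>0\},L_2(Q)\big)\le C\eta^{-\nu},\qquad 0<\eta<1 .$$
Here $N$ is the covering number and $Q$ runs over all probability measures. Fix a multi-index $k=(k_1,\dots,k_p)$, possibly zero, and a kernel $K$ such that

**(K.1)** $K$ is $|k|$ times differentiable, and $K^{(l)}$ is admissible for every multi-index $l\le k$;

**(K.2)** $\int K=1$.

**Remark 1.1.** A compactly supported function $\Phi\circ\Pi$, with $\Pi$ a polynomial and $\Phi$ of bounded variation, is admissible (see [9] and [14]). Admissibility is preserved by linear combinations and by multiplication by polynomials.

The bandwidth ranges over $H_n=[h_n,\bar h_n]$, where $0<h_n\le\bar h_n<1$. The choice $\bar h_n=h_n$ is allowed. We assume the following, with monotonicity required only for large $n$:

**(H.1)** $h_n\searrow0$;

**(H.2)** $nh_n^p/\log(h_n^{-p})\nearrow\infty$;

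**(H.3)** $\log(1/\bar h_n)/\log\log n\to\infty$.

The Nadaraya–Watson estimator of $m^{(k)}$ and its usual centring term are
$$\hat m^{(k)}_{n,h}=\big(\hat r_{n,h}/\hat f_{n,h}\big)^{(k)},\qquad \tilde{\mathbb E}\,\hat m^{(k)}_{n,h}=\big(\mathbb E\hat r_{n,h}/\mathbb E\hat f_{n,h}\big)^{(k)},$$
where
$$\hat f_{n,h}(x)=\frac1{nh^p}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad \hat r_{n,h}(x)=\frac1{nh^p}\sum_{i=1}^nZ_iK\Big(\frac{x-X_i}h\Big).$$
Set $G=K^{(k)}$ and
$$D_{n,h}(x)=\Big\{\frac{nh^{2|k|+p}}{2\log(h^{-p})}\Big\}^{1/2}\big\{\hat m^{(k)}_{n,h}(x)-\tilde{\mathbb E}\,\hat m^{(k)}_{n,h}(x)\big\},\qquad \sigma^2(x)=\frac{v(x)}{f(x)}\int G^2 .\tag{1.1}$$
For a box $I$, let $\sigma(I)=\max_I\sigma$. We say that *the law of the logarithm holds on $I$* if, for both signs,
$$\sup_{h\in H_n}\Big|\sup_{x\in I}\pm D_{n,h}(x)-\sigma(I)\Big|\longrightarrow0\quad\text{almost surely.}\tag{1.2}$$

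Laws of this kind go back to Stute [15]. Blondin [2, Theorem 2.1] gives (1.2) for bounded responses and $\bar h_n=h_n$. For unbounded responses and $k=0$, Einmahl and Mason [6] obtain the exact constant when, for some $s>2$ and some neighbourhood $J$ of $I$,
$$\sup_{x\in J}\mathbb E[|Z|^s\mid X=x]<\infty\qquad\text{and}\qquad h_n^p\{n/\log(1/h_n)\}^{1-2/s}\to\infty .\tag{1.3}$$
Varron and Van Keilegom [17] make this result uniform in the bandwidth, again under (1.3). Essentially the same restriction appears in the bounds, without exact constant, of Einmahl and Mason [7] and Dony, Einmahl and Mason [4]. Convergence in probability is treated by Deheuvels and Mason [3]. Several of these papers allow classes of functions $\psi$; as in [2], we consider a single one.

Condition (1.3) is only sufficient. Our purpose is to replace it by necessary and sufficient conditions, and to identify the limit when (1.2) fails. Section 2 does this for the Nadaraya–Watson estimator and its derivatives. Section 3 gives the same results for multivariate local polynomial estimators. The proofs are in Section 4.

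## 2. Criteria for the law of the logarithm for estimators of the regression derivatives

The tails of the response will be compared with the sequence
$$b_n=\{2nh_n^p\log(h_n^{-p})\}^{1/2}.$$
We begin with bandwidths for which this sequence grows polynomially:

**(H.4)** there are $c,\beta>0$ such that $b_n\ge c(n/N)^\beta b_N$ for all $N\le n$.

This holds if $n^{1-2\beta}h_n^p$ is eventually nondecreasing.

**Theorem 2.1.** *Under (F.1–2), (K.1–2) and (H.1–4), the following are equivalent.*

*(a) For every box $I$,* $\ \sum_n\mathbb P\{|Z|>b_n,\ X\in I\}<\infty$.

*(b) The law of the logarithm holds on every box.*

*(c) For every box $I$,* $\ \mathbb P\{\limsup_n\sup_I|D_{n,h_n}|<\infty\}>0$.

Beyond (F.2), the conditional tails may depend on $x$ in an arbitrary way.

**Corollary 2.1.** *Assume (F.1–2), (K.1–2) and (H.3). Let $h_n^p=c\,n^{2/s-1}(\log n)^\gamma$, with $s>2$, $c>0$ and $\gamma\in\mathbb R$. The law of the logarithm holds on every box if and only if, for every box $I$,*
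$$\mathbb E\big[|Z|^s\{\log(2+|Z|)\}^{-s(\gamma+1)/2}\,\mathbb 1_{\{X\in I\}}\big]<\infty .$$

Indeed, $\#\{n:b_n<t\}$ is then of order $t^s(\log t)^{-s(\gamma+1)/2}$. Condition (1.3) asks for bounded conditional moments of order $s$ and for $\gamma>1-2/s$. The corollary shows that a marginal moment of order $s$ suffices down to $\gamma=-1$, where it is also necessary. For $p=1$ and $h_n=(\log n/n)^{1/5}$, the exact condition is local integrability of $|Z|^{5/2}\{\log(2+|Z|)\}^{-3/2}$.

**Remark 2.1.** Theorem 2.1 has the form of Lai's law of the single logarithm for delayed sums [10], and of the dichotomy of Giné, Koltchinskii and Zinn [9] for weighted density estimators. The additional difficulty here is that large responses may concentrate in a few windows.

### *Smaller bandwidths*

If $nh_n^p$ grows slowly, the limit superior can be finite and different from $\sigma(I)$. Put
$$P_x(t)=\mathbb P\{|\varepsilon|>t\mid X=x\},\qquad n(\theta)=\lceil nh_n^{p(1-\theta)}\rceil,\qquad \kappa=\sup|G| .$$
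We use the conventions $\theta^\infty=0$ for $\theta<1$ and $1^\infty=1$, and the following assumptions.

**(F.3)** For each $x\in O$ and $\eta>0$, there are a neighbourhood $U$ of $x$ and constants $C,t_0$ such that $P_y((1+\eta)t)\le CP_z(t)$ for all $y,z\in U$ and $t\ge t_0$.

**(K.3)** $\kappa$ is also the essential supremum of $|G|$.

**(H.5)** For some $\rho\in[1,\infty]$, $\ b_{n(\theta)}/b_n\to\theta^\rho$ for every $\theta\in(0,1)$.

Assumption (F.3) holds for bounded responses. It also holds when $v>0$ and $\varepsilon/\sqrt{v(X)}$ has the same conditional law at all points of $O$, whatever its tail. Assumption (K.3) holds if $G$ is right-continuous. Assumption (H.5) holds with

- $\rho=1$ if $nh_n^p=\log n\,\log\log n$;
- $\rho=(\gamma+1)/2$ if $nh_n^p=c(\log n)^\gamma$, with $\gamma>1$;
- $\rho=\infty$ if $nh_n^p=\exp\{(\log n)^\gamma\}$ or $nh_n^p=n^\gamma$, with $0<\gamma<1$.

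Define, with $\inf\emptyset=\infty$,
$$\lambda(x)=\inf\Big\{t>0:\sum_nP_x(tb_n)<\infty\Big\}.$$
In the notation of (F.3), $\lambda(y)\le(1+\eta)\lambda(z)$ for $y,z\in U$. On a box, $\lambda$ is therefore either identically infinite, or finite and continuous. Finally, set
$$\Gamma_\rho(s,y)=\max_{0\le\theta\le1}\big\{s\sqrt{1-\theta}+y\theta^\rho\big\},\qquad \Gamma(I)=\max_{x\in I}\Gamma_\rho\Big(\sigma(x),\frac{\kappa\lambda(x)}{f(x)}\Big),$$
with $\Gamma(I)=\infty$ if $\lambda=\infty$ on $I$.

**Theorem 2.2.** *Assume (F.1–3), (K.1–3), (H.1–3) and (H.5), and let $I$ be a box.*

*(i) Almost surely,*
$$\limsup_{n\to\infty}\sup_{h\in H_n}\sup_{I}|D_{n,h}|=\limsup_{n\to\infty}\sup_I|D_{n,h_n}|=\Gamma(I).$$

*(ii) The law of the logarithm holds on $I$ if and only if $\Gamma(I)=\sigma(I)$. It holds on every box if and only if $\kappa\lambda\le c_\rho f\sigma$ on $O$, where*
$$c_1=\frac12,\qquad c_\rho=\frac{(2\rho-1)^{2\rho-1}}{(2\rho-2)^{\rho-1}(2\rho)^\rho}\quad(1<\rho<\infty),\qquad c_\infty=1 .$$

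*(iii) Let $\rho<\infty$ and let $\lambda$ be finite on $I$. Suppose that $nP_x(tb_n)\ge1$ for all large $n$, whenever $x\in I$ and $0<t<\lambda(x)$. Then both upper limits in (i) are limits.*

*(iv) Even without (H.5) and (K.3), the law of the logarithm holds on $I$ if $2\kappa\lambda\le f\sigma$ on $I$.*

For example, let $f=1$, and let the errors be independent of $X$, with $-\log\mathbb P\{|\varepsilon|>t\}\sim t^\alpha$ for some $0<\alpha<1$. If $nh_n^p=c(\log n)^{2/\alpha-1}$, then almost surely
$$\sup_I|D_{n,h_n}|\longrightarrow\max_{0\le\theta\le1}\Big\{\sigma\sqrt{1-\theta}+\frac{\kappa\,\theta^{1/\alpha}}{\sqrt{2c}}\Big\}.$$
This limit equals $\sigma$ exactly when $c\ge\kappa^2/(2c_{1/\alpha}^2\sigma^2)$. For $\alpha=1/2$, the constant is $c_2=27/32$.

**Remark 2.2.** The constant $\Gamma_\rho$ describes one large error falling on a Gaussian peak. This mechanism goes back to Nagaev [13]. For increments of i.i.d. sums under exponential or semiexponential moment conditions, it appears in Lanzinger [11] and in Lanzinger and Stadtmüller [12]. Part (i) assumes no particular shape of tail.

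**Remark 2.3.** Part (iv) contains Theorem 2.1 of [2]. The assumptions made there imply (F.1–3) and $\lambda=0$. Moreover, any sequence $\bar h_n\to0$ with $n\bar h_n^p/\log(\bar h_n^{-p})\to\infty$ lies above one that satisfies (H.1–2). To see this, solve $h_n^p/\log(h_n^{-p})=\phi_n/n$, where $\phi_n\nearrow\infty$ slowly enough.

We give no criterion when both (H.4) and (F.3) fail. The next result shows that neither theorem extends to that case.

**Proposition 2.1.** *Let $p=1$, $k=0$, $K=\mathbb 1_{[-1/2,1/2)}$ and $h_n=(\log n)^2/n$. There is a distribution satisfying (F.1–2) on $(0,1)$, with $\lambda\equiv0$ and $\sum_n\mathbb P\{|Z|>tb_n\}<\infty$ for all $t>0$, for which $\limsup_n\sup_{[1/4,3/4]}|D_{n,h_n}|=\infty$ almost surely.*

## 3. Criteria for local polynomial estimators

Fix a degree $q\ge|k|$, and let $\mathbf U(u)=((-u)^l)_{|l|\le q}$. Here the kernel need not be differentiable. We replace (K.1–2) by

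**(K.4)** $K$ is admissible, and the matrix $\mathbf N=\int\mathbf U\mathbf U^TK$ is invertible.

Invertibility is automatic if $K\ge0$ and $\int K>0$. With $u_i=(x-X_i)/h$, put
$$\hat{\mathbf N}=\frac1{nh^p}\sum_{i=1}^n\mathbf U(u_i)\mathbf U(u_i)^TK(u_i),\qquad \hat{\mathbf r}=\frac1{nh^p}\sum_{i=1}^nZ_i\mathbf U(u_i)K(u_i).$$
Let $e_k$ be the coordinate vector of index $k$. The local polynomial estimator of $m^{(k)}(x)$, its centring term and its equivalent kernel are, respectively,
$$\frac{k!}{h^{|k|}}e_k^T\hat{\mathbf N}^{-1}\hat{\mathbf r},\qquad \frac{k!}{h^{|k|}}e_k^T(\mathbb E\hat{\mathbf N})^{-1}\mathbb E\hat{\mathbf r},\qquad G=k!\,e_k^T\mathbf N^{-1}\mathbf UK.\tag{3.1}$$

**Theorem 3.1.** *Define $D_{n,h}$, $\sigma$ and $\kappa$ from the three objects in (3.1). Then Theorems 2.1 and 2.2 and Corollary 2.1 hold with (K.4) in place of (K.1–2).*

This extends Theorems 3.1 and 3.2 of [2], which concern $p=1$, bounded responses and a single bandwidth sequence.

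## 4. Proofs

We treat both estimators at once. Each is built from a finite vector $\mathbf G$ of admissible functions. Put $\mu=\int\mathbf G$ and
$$\hat F=\frac1{nh^p}\sum_{i=1}^n\mathbf G\Big(\frac{x-X_i}h\Big),\qquad \hat R=\frac1{nh^p}\sum_{i=1}^nZ_i\mathbf G\Big(\frac{x-X_i}h\Big),$$
and let $F$ and $R$ be their expectations. The estimator equals $h^{-|k|}w(\hat F)\cdot\hat R$ and its centring term equals $h^{-|k|}w(F)\cdot R$. Here $w$ is continuously differentiable near the ray $\{t\mu:t>0\}$, and
$$w(F)\cdot F\ \text{ does not depend on }F,\qquad w(t\mu)=w(\mu)/t,\qquad w(\mu)\cdot\mathbf G=G.\tag{4.1}$$
In Section 2, take $\mathbf G=(K^{(l)})_{l\le k}$, so that $\mu=(1,0,\dots,0)$, and use Leibniz's formula. In Section 3, take $\mathbf G(u)=((-u)^lK(u))_{|l|\le2q}$. In both cases $w(F)\cdot F=\mathbb 1_{\{k=0\}}$. Also $\int(-u)^kG(u)\,du=k!$, so $\kappa>0$.

We write
$$a=h^p,\qquad L=\log(1/a),\qquad b=b(n,h)=(2naL)^{1/2},$$
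and $a_n,L_n$ when $h=h_n$. The letter $g$ stands for $G$ or for a component of $\mathbf G$, and $\kappa_g=\sup|g|$; we may assume $\kappa_g>0$. The basic process is
$$S^g_{n,h}(x)=\sum_{i=1}^n\varepsilon_i\,g\Big(\frac{x-X_i}h\Big).$$
We write $S$ for $S^G$, and $\mathbf S$ for the vector obtained from $\mathbf G$. Put $V=f^2\sigma^2=vf\int G^2$.

All our classes of functions are image admissible Suslin, so the suprema raise no measurability problem [5, Section 5.3]. Constants $c,C>0$ may change from line to line.

### *Discretization and exponential bounds*

Let $I$ and $J$ be boxes, with $I$ in the interior of $J$. Use the maximum norm on $\mathbb R^p$, and let $\mathbf G$ vanish outside $[-c_0,c_0]^p$. The *window* of $(x,h)$ is
$$W=\{y:|y-x|\le(2c_0+1)h\}.$$
It lies in $J$ when $x\in I$ and $h$ is small.

Fix $\delta\in(0,1)$. Let $n_j=\lceil(1+\delta)^j\rceil$ and $h_{j,l}=(1+\delta)^lh_{n_j}$, for those $l\ge0$ with $h_{j,l}\le\max\{\bar h_n:n_{j-1}<n\le n_j\}$. A *cell* is a triple $(n,h,x)$ with $n=n_j$, $h=h_{j,l}$, and $x$ in a fixed maximal $\delta h$-separated subset of $I$. Its *members* are the triples $(n',h',x')$ with
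$$n_{j-1}<n'\le n,\qquad h\le h'\le(1+\delta)h,\qquad |x'-x|\le\delta h .$$
Every $(n',h',x')$ with $n'$ large, $h'\in H_{n'}$ and $x'\in I$ is a member of some cell. For given $(j,l)$ there are at most $C/a$ cells, and each point belongs to at most $C$ of their windows.

For cells, $o(1)$ refers to $j\to\infty$, uniformly in $l$ and $x$. We have $na/L\to\infty$. Since $a^{1/2}\log(1/a)$ increases for small $a$, we also have, for large $j$,
$$b\ge\gamma_0^{\,l}\,b_n\quad\text{with }\gamma_0=(1+\delta)^{p/4},\qquad b(n',h')\ge b/(1+\delta).\tag{4.2}$$
By (H.3), $\sum_lh_{j,l}^{p\eta}=O(j^{-2})$ for each $\eta>0$. Hence
$$\sum_{\text{cells}}a^{1+\eta}<\infty\qquad\text{for each }\eta>0.\tag{4.3}$$

Let $\omega_\delta(u)$ be the oscillation of $g$ on the open ball with centre $u$ and radius $(2c_0+3)\delta$. As $g$ is continuous almost everywhere, $\|\omega_\delta\|_2\to0$ when $\delta\to0$. For the members of a cell, $|g((x'-y)/h')|$ is at most
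$$g^*(y)=\min\{\kappa_g,|g|+\omega_\delta\}\big((x-y)/h\big)\,\mathbb 1_W(y).$$
For a bounded variable $\zeta=\zeta(X,Y)$, set $\Xi=|\zeta|g^*(X)$ and
$$M(\zeta)=\max_{n'\le n}\ \sup_{h',x'}\Big|\sum_{i=1}^{n'}\Big\{\zeta_i\,g\Big(\frac{x'-X_i}{h'}\Big)-\mathbb E\,\zeta g\Big(\frac{x'-X}{h'}\Big)\Big\}\Big|,$$
where $h'$ and $x'$ range as for the members of the cell.

**Lemma 1.** *(i) There is a constant $C_0$, depending only on $g$, such that for all $s,z>0$,*
$$\mathbb P\big\{M(\zeta)>C_0(n\,\mathbb E\zeta^2\mathbb 1_W(X))^{1/2}+z\big\}\le\exp\Big\{-sz+\frac{ns^2}2\,\mathbb E\big[(\Xi+\mathbb E\Xi)^2e^{s(\Xi+\mathbb E\Xi)}\big]\Big\}.$$

*(ii) For $x\in I$, small $h$ and all $n$,*
$$\mathbb E\sup_{h\le h'\le(1+\delta)h}|S^g_{n,h'}(x)-S^g_{n,h}(x)|\le\chi(\delta)(na)^{1/2},$$
*where $\chi(\delta)\to0$ as $\delta\to0$.*

**Proof.** We use Theorem 2.14.1 of [16]. For a class $\mathcal F$ with envelope $\Phi$, it bounds the expected supremum of the centred sums of $n$ terms by
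$$C(n\,\mathbb E\Phi^2)^{1/2}\sup_Q\int_0^1\big\{1+\log N(t\|\Phi\|_{Q,2},\mathcal F,L_2(Q))\big\}^{1/2}dt .$$
Suppose that $\mathcal F$ consists of products $\zeta\varphi(X)$, where the functions $\varphi$ vanish off $W$ and have polynomial covering numbers. Suppose also that $\Phi\ge\eta|\zeta|\mathbb 1_W$, with $\eta\le1$. Passing to the probability measure proportional to $\zeta^2\mathbb 1_W\,dQ$ bounds the covering number by $C(t\eta)^{-\nu}$. The integral is then at most $C\{\log(2/\eta)\}^{1/2}$.

For (ii), take $\zeta=\varepsilon$, $\eta=\min\{1,\delta+\|\omega_\delta\|_2\}$ and $\Phi=|\varepsilon|\{\omega_\delta((x-X)/h)+\eta\}\mathbb 1_W$. Then $\mathbb E\Phi^2\le C\eta^2a$, which gives the claim.

For (i), let $T_{n'}$ be the supremum over $h',x'$ in the definition of $M(\zeta)$. The choice $\Phi=\max(1,\kappa_g)|\zeta|\mathbb 1_W$ gives $\mathbb ET_n\le C_0(n\mathbb E\zeta^2\mathbb 1_W)^{1/2}$. Following Yurinskii [18], write $T_n-\mathbb ET_n$ as the sum of its martingale differences $d_i$. Replacing the $i$th observation by an independent copy shows that $|d_i|\le\Xi_i+\mathbb E\Xi$. Since $e^y\le1+y+y^2e^{|y|}/2$,
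$$\mathbb Ee^{s(T_n-\mathbb ET_n)}\le\exp\Big\{\frac{ns^2}2\mathbb E\big[(\Xi+\mathbb E\Xi)^2e^{s(\Xi+\mathbb E\Xi)}\big]\Big\}.$$
Doob's inequality for the submartingale $e^{sT_{n'}}$ completes the proof. $\square$

**Lemma 2.** *Fix $A,B,z>0$ and put $s=AL/b$. Attach to each cell a bounded variable $\zeta$ such that $\mathbb E[\zeta^2\mid X]\le C$ on $W$ and $\mathbb E[\Xi^2e^{s\Xi}]\le(B+o(1))a$. Then*
$$\mathbb P\{M(\zeta)>zb\}\le a^{Az-A^2B/4-o(1)} .$$

**Proof.** We have $s\to0$, $\mathbb E\Xi=O(a)$ and $\mathbb Ee^{s\Xi}\le e^s+\mathbb E[\Xi^2e^{s\Xi}]=O(1)$. By Minkowski's inequality, the expectation in Lemma 1(i) is at most $(B+o(1))a$. It remains to note that $(na)^{1/2}=o(b)$ and $ns^2a/2=A^2L/4$. $\square$

### *Linearization*

**Lemma 3.** *Under (F.1–2) and (H.1–3), almost surely and uniformly in $h\in H_n$ and $x\in I$,*
$$D_{n,h}(x)=\Big\{\frac{w(\mu)}{f(x)}+o(1)\Big\}\cdot\frac{\mathbf S_{n,h}(x)}{b(n,h)}+o(1).$$

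**Proof.** By continuity, $F\to f(x)\mu$ and $R-m(x)F\to0$ uniformly.

Take $\delta=1/2$, and attach to each cell a variable with $|\zeta|\le1$. Lemma 2 with $A=1$ and $z$ large, (4.3) and the Borel–Cantelli lemma give $M(\zeta)=O(b)$ almost surely. The choice $\zeta=1$ yields
$$\hat F-F=O(b/(na))=o(1).$$
In particular, the estimator is eventually well defined.

Next take $\zeta=(m(X)-m(x))\mathbb 1_W(X)/\eta_j$. Here $x$ is the point of the cell, and $\eta_j\to0$ is a positive bound for the oscillation of $m$ on the windows with index $j$. Members satisfy $|m(x')-m(x)|\le\eta_j$. The two choices of $\zeta$ together show that, uniformly in $h\in H_n$ and $x\in I$, the centred sum $\Delta$ of the vectors $(m(X_i)-m(x))\mathbf G((x-X_i)/h)$ is $o(b)$.

By the first property in (4.1),
$$w(\hat F)\cdot\hat R-w(F)\cdot R=w(\hat F)\cdot\frac{\mathbf S+\Delta}{na}+\{w(\hat F)-w(F)\}\cdot\{R-m(x)F\}.$$
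Multiplying by $na/b$ gives the lemma. $\square$

Consequently, whenever $\mathbf S=O(b)$ uniformly,
$$D_{n,h}(x)=\frac{S_{n,h}(x)}{f(x)\,b(n,h)}+o(1).\tag{4.4}$$

### *Lower bounds*

The next three lemmas use only (F.1–2) and (H.1–3).

**Lemma 4.** *Let $U$ be a box in the interior of $I$, and suppose that $\sum_n\mathbb P\{|\varepsilon|>tb_n,\ X\in U\}=\infty$. Then $\limsup_n\sup_I|D_{n,h_n}|\ge\kappa t/\max_Uf$ almost surely.*

**Proof.** Fix $u$ with $G(u)\ne0$, and put $x_n=X_n+h_nu$. Define
$$E_n=\{|\varepsilon_n|>tb_n,\ X_n\in U\},\qquad E_n'=\{|\mathbf S_{n-1,h_n}(x_n)|\le b_nL_n^{-1/4}\}.$$
For large $n$, $x_n\in I$ on $E_n$. On $E_n$, Chebyshev's inequality shows that the conditional probability of $E_n'$, given $(X_i,Y_i)_{i\ge n}$, is at least $1-CL_n^{-1/2}$. Decomposing according to the last $n\in[N,N']$ at which $E_n$ occurs, we get
$$\mathbb P\Big(\bigcup_{n=N}^{N'}E_n\cap E_n'\Big)\ge(1-CL_N^{-1/2})\,\mathbb P\Big(\bigcup_{n=N}^{N'}E_n\Big).$$
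The events $E_n$ are independent, and their probabilities have a divergent sum. Letting $N'$ and then $N$ tend to infinity, we see that $E_n\cap E_n'$ occurs infinitely often, almost surely. For such $n$, Lemma 3 gives
$$|D_{n,h_n}(x_n)|\ge\{|G(u)|/f(x_n)-o(1)\}\,|\varepsilon_n|/b_n-o(1).$$
Now let $|G(u)|\to\kappa$. $\square$

Let $S^*_{t,h}(x)$ be the analogue of $S_{n,h}(x)$ for a Poisson process whose intensity is $t$ times the law of $(X,Y)$. The next proof uses the blocking device of de Acosta [1].

**Lemma 5.** *Let $U\subset I$ be a box with $V_0=\min_UV>0$. Let $z>0$ and $\vartheta>z^2/V_0$, and let $\delta$ be small enough. If $h$ is small and $ta/L$ is large, there are at least $c/a$ points $x\in U$, with disjoint windows, such that for each of them and each sign,*
$$\mathbb P\Big\{\inf_{h\le h'\le(1+\delta)h}\pm S^*_{t,h'}(x)\ge z\,b(t,h)\Big\}\ge a^\vartheta .$$

**Proof.** Choose $\eta>0$ with $(1+\eta)z^2/V_0<\vartheta$. Choose $y$ so large that the standard normal tail at $y+1$, denoted by $\pi_0$, is at least $2e^{-(1+\eta)y^2/2}$. Put
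$$N=\lceil2z^2L/(y^2V_0)\rceil,\qquad t'=t/N,\qquad T=(t'a)^{1/4}.$$
Then $T\to\infty$ as $h\to0$ and $ta/L\to\infty$.

Take a grid in $U$ of order $1/a$ points with disjoint windows. Since $\mathbb E[\varepsilon^2;|\varepsilon|>T,X\in J]\to0$, at least half of these points satisfy, uniformly,
$$\mathbb E[\varepsilon^2;\ |\varepsilon|>T,\ X\in W]=o(a).$$
For such $x$, the centred compound Poisson variable $S^*_{t',h}(x)/(t'a)^{1/2}$ has variance $V(x)+o(1)$ and satisfies Lindeberg's condition. Hence, uniformly in these points,
$$\mathbb P\{\pm S^*_{t',h}(x)\ge(y+1)(t'aV_0)^{1/2}\}\ge\pi_0-o(1).$$

Apply Lemma 1(ii) given the number of Poisson points, and then Jensen's and Markov's inequalities. The oscillation in $h'$ exceeds $(t'aV_0)^{1/2}$ with probability at most $\chi(\delta)V_0^{-1/2}$, which is below $\pi_0/4$ for small $\delta$. Therefore
$$\mathbb P\Big\{\inf_{h'}\pm S^*_{t',h'}(x)\ge y(t'aV_0)^{1/2}\Big\}\ge\pi_0/2 .$$

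The process with parameter $t$ is a superposition of $N$ independent processes with parameter $t'$. All of them satisfy the last event with probability at least $e^{-(1+\eta)y^2N/2}\ge a^\vartheta$. In that case the infimum for their sum is at least $y(NtaV_0)^{1/2}\ge z\,b(t,h)$. $\square$

To return to the original sample, note that a Poisson variable with mean $n$ equals $n$ with probability at least $1/(3\sqrt n)$. Consider $N$ events determined by the points in $N$ disjoint windows. If each has probability at least $\pi$ for the Poisson process with $t=n$, then
$$\mathbb P\{\text{none of them occurs for the sample of size }n\}\le3\sqrt n\,e^{-N\pi}.\tag{4.5}$$
Suppose that $N\ge c/a$ and $\pi\ge a^\vartheta$, with $\vartheta<1$ and $h\in H_n$. By (H.3), the bound is then at most $n^{-2}$ for large $n$.

**Lemma 6.** *If $\sigma(I)>0$, then almost surely, for both signs,*
$$\liminf_n\inf_{h\in H_n}\sup_{x\in I}\frac{\pm S_{n,h}(x)}{f(x)\,b(n,h)}\ge\sigma(I).$$

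**Proof.** Apply Lemma 5, with $t=n$ and $z^2/V_0<\vartheta<1$, at the $O(\log n)$ bandwidths $(1+\delta)^lh_n\in H_n$. We have $b(n,h')\le(1+\delta)^{p/2}b(n,h)$ for $h\le h'\le(1+\delta)h$. By (4.5) and the Borel–Cantelli lemma, the lower limit is at least $z(1+\delta)^{-p/2}/\max_Uf$. Let $\delta\to0$ and $z^2\to V_0$, and shrink $U$ to a point where $\sigma$ is maximal. $\square$

### *Proof of Theorem 2.1*

By (H.4), convergence of $\sum_n\mathbb P\{|\varepsilon|>tb_n,X\in I\}$ does not depend on $t>0$. Since $m$ is bounded on $I$, it is equivalent to convergence of the series in (a). Lemma 4, applied with a larger box and arbitrary $t$, therefore shows that (c) implies (a). Clearly (b) implies (c).

Assume (a). We shall prove that, for any $B>\max_J(vf)\,\|g\|_2^2$,
$$\limsup_n\sup_{h\in H_n}\sup_I|S^g_{n,h}|/b(n,h)\le\sqrt B\quad\text{almost surely.}\tag{4.6}$$
For the components of $\mathbf G$, this gives (4.4). For $g=G$, applied to a finite cover of $I$ by small boxes, it gives $\limsup_n\sup_h\sup_I|D_{n,h}|\le\sigma(I)$. Together with Lemma 6, this proves (b).

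Take $\delta$ so small that
$$\max_J(vf)\,\big\||g|+\omega_\delta\big\|_2^2\le B.\tag{4.7}$$
Then $\mathbb E\Xi^2\le Ba$ whenever $|\zeta|\le|\varepsilon|$. Fix $\eta\in(0,1)$, and put
$$r'=1+1/\beta,\qquad r=2r'+1,\qquad \xi=\eta/(4r\kappa_g).$$
In each cell, split $\varepsilon=\varepsilon^{(1)}+\varepsilon^{(2)}+\varepsilon^{(3)}$ according as
$$|\varepsilon|\le b/L^2,\qquad b/L^2<|\varepsilon|\le\xi b,\qquad |\varepsilon|>\xi b .$$
Since $\mathbb E[\varepsilon\mid X]=0$, $S^g$ is the sum of the three corresponding centred sums.

*Small errors.* For $\zeta=\varepsilon^{(1)}$ and $s=AL/b$, we have $s\Xi\le A\kappa_g/L\to0$. Lemma 2 with $A=2/\sqrt B$ gives
$$\mathbb P\{M(\varepsilon^{(1)})>(1+\eta)\sqrt B\,b\}\le a^{1+2\eta-o(1)}.$$
This is summable over the cells, by (4.3).

*Large errors.* By (a) and the Borel–Cantelli lemma, $\max_{i\le n}|\varepsilon_i|\mathbb 1_J(X_i)=o(b_n)$ almost surely. As $b\ge b_n$, the terms $\varepsilon_i^{(3)}\mathbb 1_W(X_i)$ all vanish for large $j$. Their centring contributes at most $Cna/(\xi b)=o(b)$.

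*Intermediate errors.* We use a bound of Fuk–Nagaev type [8], keeping track of the variance of each window. For $\zeta=\varepsilon^{(2)}$, put $u=n\mathbb E\Xi^2/b^2\le B/(2L)$. We may assume that $u>0$. In Lemma 1(i), take $z=\eta b$ and $s=r\log(1/u)/(\eta b)$. Then $s(\Xi+\mathbb E\Xi)\le\frac12\log(1/u)$. Hence, for large $j$,
$$\mathbb P\{M(\varepsilon^{(2)})>2\eta b\}\le u^r\exp\{2r^2\eta^{-2}u^{1/2}\log^2(1/u)\}\le2u^r\le CL^{-2r'}u .$$
The windows have bounded overlap. The sum of these probabilities over the cells with given $(j,l)$ is therefore at most
$$CL^{-2r'}n\,\mathbb P\{|\varepsilon|>b/L^2,\ X\in J\}\le Cn\,\mathbb E\big[\min\{1,(|\varepsilon|/b)^{r'}\};\ X\in J\big].\tag{4.8}$$

Fix $t>0$, and let $N=\Psi(t)$ be the least integer with $b_N\ge t$. If $n_j\ge N$, then (4.2) and (H.4) give
$$\min\{1,(t/b)^{r'}\}\le C\gamma_0^{-l}(N/n_j)^{1+\beta}.$$
If $n_j<N$, then, because $b_n^2/n$ is eventually nonincreasing,
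$$\min\{1,(t/b)^{r'}\}\le t/b\le C\gamma_0^{-l}(N/n_j)^{1/2}.$$
Summing the geometric series, we obtain
$$\sum_{j,l}n_j\min\{1,(t/b)^{r'}\}\le C\Psi(t).$$
The sum of (4.8) over $(j,l)$ is thus at most
$$C\,\mathbb E[\Psi(|\varepsilon|);X\in J]\le C\Big(1+\sum_n\mathbb P\{|\varepsilon|>b_n,\ X\in J\}\Big)<\infty .$$

By the Borel–Cantelli lemma and (4.2), the left side of (4.6) is at most $(1+\delta)\{(1+\eta)\sqrt B+2\eta\}$. Letting $\eta$ and $\delta$ tend to zero proves (4.6). $\square$

### *Proof of Theorem 2.2*

Let $x$ be interior to $I$, and let $t<\lambda(x)$. By (F.3), the series in Lemma 4 diverges for all small boxes $U$ around $x$. Hence
$$\limsup_n\sup_I|D_{n,h_n}|\ge\kappa\lambda(x)/f(x)\quad\text{almost surely.}\tag{4.9}$$
This proves (i) when $\lambda=\infty$. From now on, $\lambda$ is finite on $I$.

**Upper bound.** Put $\bar P=\sup_{y\in J}P_y$. Let $B>\max_J(vf)\|g\|_2^2$, and let $\ell>0$ satisfy $\sum_n\bar P(\ell b_n)<\infty$. We claim that
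$$\limsup_n\sup_{h\in H_n}\sup_I|S^g_{n,h}|/b(n,h)\le\Gamma_0:=\Gamma_\rho(\sqrt B,\kappa_g\ell)\quad\text{almost surely.}\tag{4.10}$$
By (F.3), any $\ell>\lambda(x)$ is allowed if $J$ is a small enough neighbourhood of $x$. Covering the given box by finitely many small ones, we deduce from (4.10) both (4.4) and the upper bound in (i).

Take $\delta$ as in (4.7). The terms $\bar P(\ell b_N)$ are summable and eventually nonincreasing, so
$$\bar P(\ell b_N)\le1/N\quad\text{for large }N.\tag{4.11}$$
By the Borel–Cantelli lemma, almost surely for large $n$,
$$\max_{i\le n}|\varepsilon_i|\mathbb 1_J(X_i)\le\ell b_n.\tag{4.12}$$
Let $N(t)$ be the least $N$ with $\ell b_N\ge t$, and put $\varrho_N=b_N/L_N$. By (H.1–2), the sequences $\varrho_N$ and $Na_N$ are eventually nondecreasing. In every cell, $\varrho_n\le b/L$.

*Step 1: exponential moments.* Let $s=AL/b$ and $\zeta=\varepsilon\mathbb 1_{\{|\varepsilon|\le\tau\}}$, where $\tau$ is either $\ell b_n$ or $\min(\xi b,\ell b_n)$ for a constant $\xi>0$. Suppose that there are constants $c_*<1$ and $T_0$ such that, for large $j$,
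$$s\kappa_gt\le c_*L_{N(t)}\qquad\text{for }T_0\le t\le\tau .\tag{4.13}$$
Split the range of $|\varepsilon|$ at the points $\ell b_{2^i}$ and use (4.11). For large $T$ and all $y\in J$,
$$\mathbb E\big[\varepsilon^2e^{s\kappa_g|\varepsilon|};\ T<|\varepsilon|\le\tau\ \big|\ X=y\big]\le4\ell^2\sum_{i:\ \ell b_{2^i}>T}a_{2^i}^{1-c_*}L_{2^i}.$$
By (H.3), the right side tends to zero as $T\to\infty$. Since $s\to0$, it follows that $\mathbb E[\Xi^2e^{s\Xi}]\le(B+o(1))a$. Thus Lemma 2 applies.

The centring of $\zeta$ is negligible. Indeed, (4.11) and the Cauchy–Schwarz inequality give $\mathbb E[|\varepsilon|;|\varepsilon|>\ell b_n\mid X=y]\le Cn^{-1/2}$. Also $\mathbb E[|\varepsilon|;|\varepsilon|>\xi b\mid X=y]\le C/b$. Hence
$$n\sup_{h',x'}\big|\mathbb E\,\zeta g((x'-X)/h')\big|\le Cna(n^{-1/2}+b^{-1})=o(b).\tag{4.14}$$

*Step 2: the case $\rho=1$.* Take $\tau=\ell b_n$. For $T_0\le t\le\tau$ and $N=N(t)\le n$, we have
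$$t\le\ell L_N\varrho_N\le\ell L_Nb/L .$$
So (4.13) holds whenever $A\kappa_g\ell<1$. By Lemma 2 and (4.3), the probabilities $\mathbb P\{M(\zeta)>zb\}$ are summable if $z>1/A+AB/4$.

The infimum of $1/A+AB/4$ over $A<1/(\kappa_g\ell)$ is $\sqrt B$ if $2\kappa_g\ell\le\sqrt B$, and $\kappa_g\ell+B/(4\kappa_g\ell)$ otherwise. In both cases it equals $\Gamma_1(\sqrt B,\kappa_g\ell)$. Using (4.2), (4.12) and (4.14), and letting $\delta\to0$, we obtain (4.10).

This step uses neither (H.5) nor (K.3). With Lemma 6, it therefore also proves (iv).

*Step 3: truncation when $\rho>1$.* Put $A_0=2(\Gamma_0+1)/B$ and $c'=1/(2A_0\kappa_g\ell)$. Choose $\theta\in(0,1)$ with $\max(\theta,\theta^{\rho-1})<c'$. Set $\xi=\ell\theta^3/2$ and $\tau=\min(\xi b,\ell b_n)$.

Let $T_0\le t\le\tau$, with $T_0$ large, and let $N=N(t)$. Then $N\le n$ and $b_N\le2b_{N-1}\le\theta^3b$. We check that $\varrho_N\le c'b/L$ for large $j$, in three cases.

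- If $b\ge b_n/\theta$, then $\varrho_N\le b_n/L_n\le\theta b/L$.
- If $b<b_n/\theta$ and $L_N\ge\theta L_n$, then $b_N\le\theta^2b_n$, so $\varrho_N\le\theta\varrho_n$.
- If $L_N<\theta L_n$, then $N=Na_Ne^{L_N}\le na_n^{1-\theta}\le n(\theta)$. Moreover, $L_{n(\theta)}\ge\log\{n(\theta)/(na_n)\}\ge\theta L_n$. By (H.5), $\varrho_N\le\varrho_{n(\theta)}\le(\theta^{\rho-1}+o(1))\varrho_n$.

Thus (4.13) holds, with $c_*=1/2$, for every $A\le A_0$. Lemma 2 with $A=2z/B$ gives
$$\mathbb P\{M(\zeta)>zb\}\le a^{z^2/B-o(1)}\qquad\text{for each }z\in(0,\Gamma_0+1].\tag{4.15}$$

*Step 4: large errors when $\rho>1$.* Call an index $i\le n$ *large* if $X_i\in W$ and $\xi b<|\varepsilon_i|\le\ell b_n$. Large indices can occur only in cells with $b<\ell b_n/\xi$. By (4.2), $l$ is bounded in such cells, so that $a_n\le a\le Ca_n$.

For $0<y<\ell$, put $\phi(y)=(y/\ell)^{1/\rho}$, which equals $1$ if $\rho=\infty$. If $0<\theta'<\phi(y)$, then (H.5) gives $\ell b_{n(\theta')}\le yb$ for large $j$. By (4.11), in these cells,
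$$\pi(y):=n\,\mathbb P\{X\in W,\ |\varepsilon|>yb\}\le Cna/n(\theta')\le Ca^{\theta'} .$$
Hence $\pi(y)\le a^{\phi(y)-o(1)}$.

Fix $\eta\in(0,1)$. We show that the events
$$M(\zeta)+\kappa_g\sum_{i\text{ large}}|\varepsilon_i|>(\Gamma_0+2\eta)b\tag{4.16}$$
have summable probabilities. For cells with $b\ge\ell b_n/\xi$, this follows from (4.15) and (4.3), because $\Gamma_0\ge\sqrt B$. Consider the other cells.

Choose an integer $r_0$ with $r_0\phi(\xi)\ge2$. The probability of at least $r_0$ large indices is at most $\pi(\xi)^{r_0}\le a^{2-o(1)}$.

Suppose now that (4.16) holds with $r<r_0$ large indices. Round each corresponding $|\varepsilon_i|/b$ strictly down to the grid $\{\xi+i'\eta/(\kappa_gr_0):i'\ge0\}$. This gives numbers $y_1,\dots,y_r\in[\xi,\ell)$. Round $\min\{M(\zeta)/b,\Gamma_0+\eta\}$ down to a multiple $z$ of $\eta$. We obtain one of finitely many configurations $(z,y_1,\dots,y_r)$, and it satisfies
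$$z+\kappa_g\sum_iy_i>\Gamma_0 .$$
This inequality forces
$$z^2/B+\sum_i\phi(y_i)>1.\tag{4.17}$$
Indeed, suppose otherwise, and put $\theta'=\sum_i\phi(y_i)\le1$. Then $z\le\{B(1-\theta')\}^{1/2}$ and $\sum_iy_i\le\ell(\theta')^\rho$, which contradicts the definition of $\Gamma_0$. For $\rho<\infty$, the last inequality is the superadditivity of $t\mapsto t^\rho$. For $\rho=\infty$, it holds because $r=\theta'\in\{0,1\}$.

A large index has $\zeta_i=0$. By (4.14), deleting the large observations lowers $M(\zeta)$ by at most $o(b)$. For a fixed set of deleted indices, the new maximum is independent of the deleted observations, and is stochastically smaller than $M(\zeta)$. Sum over the at most $n^r$ choices of indices and use (4.15). Each configuration has probability at most
$$a^{z^2/B-o(1)}\prod_{i=1}^r\pi(y_i)\le a^{z^2/B+\sum_i\phi(y_i)-o(1)} .$$
By (4.17) and (4.3), these probabilities are summable.

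Almost surely, then, (4.16) occurs in only finitely many cells. By (4.2), (4.12) and (4.14), the left side of (4.10) is at most $(1+\delta)(\Gamma_0+2\eta)$. Letting $\eta$ and $\delta$ tend to zero proves (4.10).

**Lower bound.** By continuity, it suffices to show that, for $x$ interior to $I$ and $\theta\in[0,1]$,
$$\limsup_n\sup_I|D_{n,h_n}|\ge\sigma(x)\sqrt{1-\theta}+\kappa\lambda(x)\theta^\rho/f(x)\quad\text{almost surely.}\tag{4.18}$$
If $\lambda(x)\theta^\rho=0$, this follows from (4.4) and Lemma 6. If $\theta=1$, it is (4.9). We may thus assume that $\rho<\infty$, $0<\theta<1$ and $\lambda(x)>0$. In particular, $V(x)>0$.

Let $0<y<\kappa\lambda(x)\theta^\rho$ and $0<z<\{V(x)(1-\theta)\}^{1/2}$. Choose $\kappa'<\kappa$, $t<\lambda(x)$ and $\eta>0$ such that
$$(1+\eta)^3y\le\kappa't\theta^\rho .$$
Take a box $U\subset I$ around $x$, inside the interior of the neighbourhood given by (F.3). Take it so small that $z^2/\min_UV<\vartheta$ for some $\vartheta<1-\theta$.

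Since $\sum_NP_x(tb_N)=\infty$, we have $P_x(tb_N)\ge1/(N\log^2N)$ for infinitely many $N$. The sequence $n(\theta)$ tends to infinity, and eventually has increments at most one. It therefore takes every large integer value. So there is an infinite set $\mathcal N$ of integers $n$ with
$$P_x(tb_{n(\theta)})\ge1/\{n(\theta)\log^2n\}.$$

By (K.3), the set $\{|G|>\kappa'\}$ has positive Lebesgue measure. For $x'\in U$ and large $n\in\mathcal N$, assumptions (F.3), (H.5) and (H.3) give, in this order,
$$\begin{aligned}n\,\mathbb P\Big\{\Big|\varepsilon G\Big(\frac{x'-X}{h_n}\Big)\Big|>(1+\eta)yb_n\Big\}&\ge c\,na_nP_x\big((1+\eta)^2yb_n/\kappa'\big)\\&\ge c\,na_nP_x(tb_{n(\theta)})\ \ge\ a_n^{\theta+o(1)} .\end{aligned}$$
By Chebyshev's inequality, the left side is also $O(1/L_n)$.

Split the Poisson process with parameter $n$ into two independent processes, with parameters $n/L_n$ and $n-n/L_n$. With probability at least $a_n^{\theta+o(1)}$, the first has exactly one point whose summand at $x'$ exceeds $(1+\eta)yb_n$ in absolute value. Its other points contribute an independent sum with mean $O(na_n/b_n)$ and variance $O(na_n)$. That sum is $o(b_n)$ in probability. Hence the total for the first process exceeds $yb_n$ in absolute value with probability at least $a_n^{\theta+o(1)}$.

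Apply Lemma 5 to the second process, with the matching sign. We obtain at least $c/a_n$ points $x'\in U$, with disjoint windows, for which
$$\mathbb P\big\{|S^*_{n,h_n}(x')|\ge\big(y+z\sqrt{1-1/L_n}\big)b_n\big\}\ge a_n^{\theta+\vartheta+o(1)} .$$
Since $\theta+\vartheta<1$, (4.5) and the Borel–Cantelli lemma show that, almost surely,
$$\sup_U|S_{n,h_n}|\ge(y+z-o(1))\,b_n\qquad\text{as }n\to\infty\text{ in }\mathcal N .$$
Use (4.4), shrink $U$, and let $y$ and $z$ increase to their bounds. This proves (4.18), and hence (i).

Under the assumption of (iii), $\mathcal N$ contains all large integers. Lemma 6 also concerns a lower limit. So (4.18) holds with $\liminf$ for every $\theta<1$. As $\rho<\infty$, we may let $\theta\to1$, which proves (iii).

The first assertion of (ii) follows from (i), (4.4) and Lemma 6. Shrinking boxes to points, we see that the law holds on every box if and only if $\Gamma_\rho(\sigma,\kappa\lambda/f)=\sigma$ on $O$. Now $\Gamma_\infty(s,y)=\max(s,y)$. For finite $\rho$, the substitution $u=\sqrt{1-\theta}$ shows that $\Gamma_\rho(s,y)=s$ exactly when
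$$y\le s\inf_{0\le u<1}(1-u)^{1-\rho}(1+u)^{-\rho}.$$
The infimum is $1/2$ if $\rho=1$. If $\rho>1$, it is attained at $u=1/(2\rho-1)$ and equals $c_\rho$. $\square$

These arguments use the estimator only through (4.1), so they also prove Theorem 3.1.

### *Proof of Proposition 2.1*

Here $b_n\sim\sqrt2(\log n)^{3/2}$. Let $X$ be uniform on $(0,1)$. Take a rapidly increasing sequence of integers $N_i$, put $t_i=b_{N_i}/i$, and choose disjoint intervals $I_i\subset[1/4,3/4]$ of length $N_i^{-1/2}$.

Given $X\in I_i$, let $Z=\pm t_i$ with probability $t_i^{-3}/2$ each. Otherwise let $Z=\pm z_i$ with equal probabilities, where $z_i\le1$ makes the variance equal to one. Outside the intervals $I_i$, let $Z=\pm1$ with equal probabilities. Then $m=0$ and $v=1$. Each conditional law has bounded support, so $\lambda\equiv0$. For fixed $t>0$ we have $\#\{n:tb_n<t_i\}=N_i^{o(1)}$. Hence
$$\sum_n\mathbb P\{|Z|>tb_n\}\le C+\sum_iN_i^{-1/2+o(1)}<\infty .$$

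For $n=N_i$, the interval $I_i$ contains $n^{1/2-o(1)}$ disjoint windows. In the Poisson sample, consider the event that the sum at the centre of a given window contains exactly $i^2$ terms $t_i$ and no term $-t_i$, and that its other terms have a nonnegative sum. With $\mu_i=nh_nt_i^{-3}/2$, this event has probability at least
$$\tfrac12e^{-2\mu_i}\mu_i^{\,i^2}/(i^2)!,$$
which is $n^{-o(1)}$ if $N_i$ grows fast enough. By (4.5) and the Borel–Cantelli lemma, almost surely $\sup_{I_i}S_{n,h_n}\ge i^2t_i=ib_n$ for $n=N_i$ and all large $i$. Lemma 3, with $\mathbf G=K$, completes the proof. $\square$
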